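# WHEN DO GEOMETRIC QUANTILE CONTOURS DETERMINE THE DISTRIBUTION?

Claude

*Autonomous unpublished manuscript*

**Abstract:**

- The geometric quantile contours of a distribution on $\mathbb R^d$, $d\ge2$, rank points from central to outlying. We ask whether this ranking, with the orders of the contours erased, determines the distribution. In models of smooth densities comparable to a Student density with $\nu$ degrees of freedom (a Gaussian density if $\nu=\infty$), the answer changes at the Cauchy tail. If $\nu\le1$, every member of the model shares all its contours with an infinite-dimensional family of other members. If $\nu>1$, every member outside a meagre set is determined by its contours among all distributions with a smooth density and a finite mean. The finite mean is essential: given $\gamma\in(0,1)$, every Gaussian distribution close enough to spherical has exactly the contours of a distribution with tail index $\gamma$. We also show that the ranking separates finitely supported distributions which are not carried by a line.

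**Key-Words:**

- *geometric quantile; spatial depth; identifiability; heavy tails; Hamilton–Jacobi equation.*

**AMS Subject Classification:**

- 62H05, 62G32, 35F21.

## 1. INTRODUCTION

Consider a random vector $X$ with distribution $P$ on $\mathbb R^d$, $d\ge2$. Throughout, distributions carried by a line are excluded. For $u$ in the open unit ball $B^d$, the geometric quantile $q_P(u)$ of Chaudhuri [2] is the unique minimiser of $x\mapsto\varphi_P(x)-\langle u,x\rangle$, where
$$\varphi_P(x)=\mathbb E\big(\|x-X\|-\|X\|\big).$$
We call $\varphi_P$ the potential of $P$, and $m=q_P(0)$ is the geometric median. The outlyingness of a point $x$ is
$$g_P(x)=\min\{\|u\|:\ q_P(u)=x\}.$$
Away from atoms, $g_P=\|\nabla\varphi_P\|$ and $1-g_P$ is the spatial depth. For non-atomic $P$, the level set $\{g_P=\alpha\}$ is the quantile contour of order $\alpha$.

Girard and Stupfler [5] showed that these contours can mislead. Under a finite second moment, extreme contours depend to first order only on the covariance matrix, and they are longest where the variance is smallest. Later work treats regularly varying tails [4], atomic distributions [11], and sample versions, higher-order expansions and moment-free bounds [15, 16]. The warning of [5] raises a question which asymptotic expansions do not settle. How much of a distribution is encoded in the shapes of its contours?

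The known characterisation results use more than shapes. Koltchinskii [7, Theorem 2.5] proved that the vector field $\nabla\varphi_P$ determines $P$, and Konen [8] inverted it by a linear equation. The function $g_P$ also suffices, because a convex function bounded from below is determined, up to a constant, by the norm of its smallest subgradient [1, 13]. All these arguments need the order $\alpha$ of each contour. Yet $\alpha$ is not a probability, which is why Hallin and Konen [6] relabel the contours, and procedures based on depth ranks discard it. For halfspace depth, the labelled contours determine empirical distributions [17] but not general ones [10]. We know of no earlier identifiability theorem for unlabelled geometric contours.

Some exceptions are unavoidable, since all spherical distributions with a given centre have the same contours. We show that, in smooth models, the tail index decides whether ambiguity is exceptional or universal. It is confined to a meagre set when the index exceeds one, provided the competitors are smooth and have a finite mean. It affects every distribution when the index is at most one. The proof treats the order of a quantile as the time variable of a Hamilton–Jacobi equation. The median gives an initial condition and, when the mean is finite, extreme quantiles give a terminal condition as well.

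Section 2 contains the identifiability results. In Section 3 we construct heavy-tailed distributions with prescribed contours. Section 4 gives two examples, Section 5 discusses what remains open, and Section 6 contains the proofs.

## 2. IDENTIFIABILITY FROM THE CONTOURS

We write $P\sim Q$ if $P$ and $Q$ rank points in the same way, that is, if
$$g_Q=f\circ g_P\quad\text{for some strictly increasing function } f. \tag{2.1}$$
For non-atomic distributions, this means that the two families of contours coincide.

"Smooth" means $C^\infty$. For $\kappa\in\mathbb R$, let $\mathcal S^\kappa$ be the Fréchet space of smooth functions $h$ on $\mathbb R^d$ with finite seminorms
$$\sup_x\,(1+\|x\|)^{k-\kappa}\,\|D^kh(x)\|,\qquad k=0,1,2,\dots$$
Let $t_\nu$ be a centred Student density with $\nu\in(0,\infty)$ degrees of freedom, and $t_\infty$ a centred Gaussian density, with a fixed nonsingular scatter matrix. Our models are
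$$\mathcal M_\nu=\Big\{a\,t_\nu:\ a\in\mathcal S^0,\ \inf a>0,\ \int a\,t_\nu=1\Big\},$$
with the topology of $\mathcal S^0$ on the factor $a$. For finite $\nu$, the model does not depend on the scatter matrix. Its members satisfy $\mathbb P(\|X\|>r)\asymp r^{-\nu}$, which is what we mean by tail index $\nu$. It contains all nondegenerate Student distributions with $\nu$ degrees of freedom and their finite mixtures.

A set is meagre if it is a countable union of nowhere dense sets. As $\mathcal M_\nu$ is open in a closed affine subspace of a Fréchet space, the complement of a meagre set contains a dense $G_\delta$ set.

**Theorem 2.1.** *Let $d\ge2$ and $0<\nu\le\infty$.*

- **(i)** *Suppose that $\nu\le1$. Let $P\in\mathcal M_\nu$ and let $\eta$ be smooth with compact support in $(0,1)$. For every small enough $|\varepsilon|$ there is $Q_\varepsilon\in\mathcal M_\nu$ with*
$$g_{Q_\varepsilon}=g_P+\varepsilon\,\eta\circ g_P,\qquad Q_\varepsilon\sim P,$$
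*and $Q_\varepsilon\to P$ as $\varepsilon\to0$. Thus no member of $\mathcal M_\nu$ is determined by its contours, even locally.*
- **(ii)** *Suppose that $\nu>1$. There is a meagre set $\mathcal E\subset\mathcal M_\nu$ with the following property. If $P\in\mathcal M_\nu\setminus\mathcal E$, if $Q$ has a smooth density and a finite mean, and if $Q\sim P$, then $Q=P$.*

In (ii), the competitor $Q$ need not belong to the model or be close to $P$. The role of the mean can be seen from an elementary identity.

**Proposition 2.1.** *If $\mathbb E\|X\|<\infty$ then, for every unit vector $\theta$,*
$$\int_0^1\langle q_P(\alpha\theta)-\mathbb EX,\theta\rangle\,d\alpha=\mathbb E\|X-m\|. \tag{2.2}$$

In this sense, the contours of an integrable distribution are spherical on average. Changing their orders changes the weights in the average, and (2.2) must still hold in every direction. Part (ii) says that typically only one labelling achieves this. Part (i) says that small relabellings become free once the constraint disappears.

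**Consequence 1.** For $\nu>1$ and $P\notin\mathcal E$, the ranking determines every feature of $P$, including its tail, within the class of Theorem 2.1(ii). The loss of information found in [5] is then a loss in the leading term only. The same conclusion holds a fortiori for the probability-indexed regions of [6].

**Consequence 2.** The DD-plot [9] of $P$ and $Q$ for spatial depth is the set of points $(1-g_P(x),1-g_Q(x))$. In the setting of (ii), if it is the graph of a strictly increasing function, then it is the diagonal. In the setting of (i), it can be bent away from the diagonal along any smooth, compactly supported profile while remaining such a graph.

For data sets there is no exceptional set.

**Theorem 2.2.** *Let $P$ and $Q$ be finitely supported and not carried by a line. If $P\sim Q$ then $P=Q$.*

## 3. HEAVY-TAILED DISTRIBUTIONS WITH PRESCRIBED CONTOURS

Theorem 2.1(i) follows from an existence theorem, which also allows the shapes of the contours to change.

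**Theorem 3.1.** *Let $0<\gamma\le1$ and let $Q_0\in\mathcal M_\gamma$ have median $m$. Put $\gamma'=\gamma$ if $\gamma<1$, and $\gamma'=2$ if $\gamma=1$. For every $\sigma$ in some neighbourhood of $0$ in $\mathcal S^{-\gamma'}$ such that $\sigma(m)=0$ and $\nabla\sigma(m)=0$, there is $Q\in\mathcal M_\gamma$ with*
$$g_Q^2=g_{Q_0}^2+\sigma .$$
*Moreover, $Q\to Q_0$ in $\mathcal M_\gamma$ as $\sigma\to0$.*

In particular, a heavy-tailed distribution can be given the contours of a light-tailed one.

**Theorem 3.2.** *Let $0<\gamma<1$ and $0<\nu\le\infty$, and take $t_\nu$ spherical. If the density of $P$ lies in a small enough neighbourhood of $t_\nu$ in $\mathcal S^{-d-\min(\nu,3)}$, then $P\sim Q$ for some $Q\in\mathcal M_\gamma$. In particular, there is $c=c(d,\gamma)>1$ such that this conclusion holds for every Gaussian $P$ whose covariance matrix has condition number less than $c$.*

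The contours coincide exactly, from the median to infinity. Since the theorem covers a nonempty open subset of $\mathcal M_\nu$, the finite mean of $Q$ cannot be dropped from Theorem 2.1(ii).

## 4. EXAMPLES

### 4.1. Non-spherical exceptions

For $1<\nu<\infty$, the set $\mathcal E$ cannot be reduced to the spherical distributions. Let $\varphi_0$ be the potential of a spherical $t_\nu$. Take a smooth non-radial $h_1$ with compact support in $\{1<\|x\|<2\}$, and a smooth radial $h_2\ne0$ with compact support in $\{3<\|x\|<4\}$. Choose both as images of compactly supported functions under a high power of the Laplacian.

By Lemma 6.1 below, $\varphi_0+\varepsilon h_1$ and $\varphi_0+\varepsilon h_1+\varepsilon h_2$ are, for small $\varepsilon>0$, the potentials of two distinct non-spherical members of $\mathcal M_\nu$. Their outlyingness functions agree on $\{\|x\|\le5/2\}$, where they are largest on the boundary. Outside this ball both are radial and strictly increasing. Hence the two distributions have the same contours.

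### 4.2. Ellipsoidal contours

Let $\gamma<1$ and let $Q_0$ be a spherical $t_\gamma$. By Lemma 6.2, $1-g_{Q_0}^2\in\mathcal S^{-\gamma}$. For a matrix $A$ close to the identity, Theorem 3.1 therefore applies to $\sigma(x)=g_{Q_0}^2(Ax)-g_{Q_0}^2(x)$. It gives a distribution whose contours are exactly the ellipsoids $\{\|Ax\|=r\}$. Their orientation never reverses.

With a smooth density and a finite mean, such ellipsoids must be spheres. Indeed, $g_P$ determines $P$, so $P$ inherits their reflection symmetries. It follows that $\mathbb EX=0$ and that $q_P(\alpha\theta)$ is a positive multiple of $\theta$ when $\theta$ is a principal axis. By (2.2), all semi-axes are equal.

## 5. CONCLUDING REMARKS

In the models $\mathcal M_\nu$, the shapes of the contours typically identify an integrable distribution among smooth integrable ones, and never identify a non-integrable one. Integrability itself cannot always be read from the shapes, by Theorem 3.2. A practitioner who compares distributions through contour shapes or depth ranks alone thus needs separate information on the tails.

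Theorem 2.1(ii) is a statement about Baire category. It does not decide whether a particular non-spherical Gaussian distribution is exceptional, and it gives no modulus of stability. We also leave open whether the smoothness of $Q$ can be removed, and whether the contours together with their probability contents determine every distribution.

## 6. PROOFS

Paragraph 6.1 states five lemmas. They are used in Paragraph 6.2 and proved in Paragraph 6.3.

We write $\operatorname{sgn}x=x/\|x\|$, with $\operatorname{sgn}0=0$, and $\Pi_\theta$ for the orthogonal projection onto $\theta^\perp$. Tensors carry the Euclidean norm. If $P$ has a smooth density, then $\varphi_P$ is smooth with a positive definite Hessian. Its gradient is then a diffeomorphism onto $B^d$ with inverse $q_P=\nabla\varphi_P^*$, where $\varphi_P^*$ is the Legendre transform.

### 6.1. Preliminary results

The first lemma is a weighted form of the inversion formula for potentials, compare [8].

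**Lemma 6.1.** *There is a constant multiple $L$ of $(-\Delta)^{(d+1)/2}$ with the following properties. It maps $C_c^\infty$ into $\mathcal S^{-2d-1}$. For $0\le\kappa<1$, it maps $\mathcal S^\kappa$ continuously into $\mathcal S^{\kappa-d-1}$, and every $h\in\mathcal S^\kappa$ satisfies*
$$\int Lh=0,\qquad \int(\|x-y\|-\|y\|)\,Lh(y)\,dy=h(x)-h(0).$$

Given $\nu$, put
$$\nu'=\min(\nu,3),\qquad V(r)=r^{-2}\int_1^r s^{1-\nu'}ds,\qquad \omega(x)=\frac{V(2+\|x\|)}{2+\|x\|}.$$

**Lemma 6.2.** *Write $r=\|x\|$.*

- **(i)** *If $P$ has a density $p\in\mathcal S^{-d-\nu'}$ then, for $r\ge2$ and $k\ge0$,*
$$\|D^k(\nabla\varphi_P-\operatorname{sgn})\|\le C_kr^{-k}V(r)^{1/2},\qquad \|D^k(1-g_P^2)\|\le C_kr^{-k}V(r).$$
*Both functions depend continuously on $p$ for the corresponding weighted seminorms.*
- **(ii)** *If $P\in\mathcal M_\nu$ then, for $x\ne m$ and $k\ge1$,*
$$\|D^kg_P(x)\|\le C_k\,\omega(x)\,\|x-m\|^{1-k}, \tag{6.1}$$
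*and each $C_k$ stays bounded along convergent sequences in $\mathcal M_\nu$. There is also $c>0$ such that $\langle\nabla g_P(x),\theta\rangle\ge c\,\omega(x)$ whenever $r\ge1/c$ and $\|\theta-\operatorname{sgn}x\|\le c$.*

Functions of $\theta\in S^{d-1}$ are extended to $z\in\mathbb R^d\setminus\{0\}$ by homogeneity of degree zero. We shall meet equations of the form
$$\partial_tv+\kappa v=H(t,z,\nabla v). \tag{6.2}$$
The symbols $D$ and $\nabla$ never act on $t$. For a smooth solution, put $J=(z,\nabla v)$ and $b=-(\nabla_\xi H)(t,J)$, where $\xi$ is the last argument of $H$. A characteristic is a solution of $\dot z=b(t,z)$. Along it, let $T_k=D^kv$, and let $b_-$ be the negative part of the smallest eigenvalue of the symmetric part of $Db$.

**Lemma 6.3.** *For $k\ge3$, along a characteristic,*
$$\dot T_k+\kappa T_k+Db\star T_k=R_k,\qquad R_k=D^kH(DJ,\dots,DJ)+R_k'. \tag{6.3}$$
*Here $(Db\star T)(a_1,\dots,a_k)=\sum_iT(a_1,\dots,Db\,a_i,\dots,a_k)$. The remainder $R_k'$ is linear in the derivatives of $H$ of orders $2,\dots,k-1$, with coefficients polynomial in $T_2,\dots,T_{k-1}$. In particular,*
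$$\frac{d}{dt}\|T_k\|\le(kb_--\kappa)\|T_k\|+\|R_k\|. \tag{6.4}$$

For the last two lemmas, let $P\in\mathcal M_\nu$ and let $Q\sim P$ have a smooth density. Write $g=g_P$ and $\psi=\varphi_Q$, and let $m$ be the common median. For $\beta=e^t\in(0,1)$ and $\theta=\operatorname{sgn}z$, define
$$v(t,z)=\beta^{-2}\big(\psi^*(\beta\theta)-\psi^*(0)-\beta\langle m,\theta\rangle\big).$$

**Lemma 6.4.** *The function $v$ solves (6.2) with $\kappa=2$, where $H$ is defined locally by*
$$g(x)=f^{-1}(\beta),\qquad x=m+\beta\big(H(t,z,\xi)\,\theta+\|z\|\,\Pi_\theta\xi\big). \tag{6.5}$$
*When $\xi=\nabla v$, one has $x=q_Q(\beta\theta)$ and*
$$b=\frac{Az}{\langle A\theta,\theta\rangle}-z,\qquad A=D^2\psi(x). \tag{6.6}$$
*The characteristics correspond to the gradient curves of $\psi$, parametrised by $t=\log\|\nabla\psi\|\in(-\infty,0)$.*

*Put $\Lambda=\|x-m\|/\beta$. At any solution of (6.5) with $\|z\|=1$, $\|\xi\|\le n$, $\Lambda\ge1/n$ and $\langle\nabla g(x),\theta\rangle\ge\omega(x)/n$,*
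$$\|D^jH\|\le C\Lambda, \tag{6.7}$$
*where $C$ depends only on $d$, $n$, $j$ and the constants $C_1,\dots,C_j$ for which (6.1) holds at $x$.*

The next lemma supplies the terminal condition. Its first part is a uniform, differentiated counterpart of Theorem 2.2(i) in [5].

**Lemma 6.5.** *Suppose in addition that $Q$ has a finite mean $\mu$, and evaluate $x$ and $\Lambda$ at $\xi=\nabla v$.*

- **(i)** *For each $k\ge1$, $D^kv$ is bounded on $(-\infty,0)\times S^{d-1}$. As $t\uparrow0$, it converges uniformly on $S^{d-1}$ to $D^k\langle\mu-m,\operatorname{sgn}z\rangle$.*
- **(ii)** *The functions $\Lambda$ and $\langle\nabla g(x),\theta\rangle/\omega(x)$ have positive lower bounds. Moreover, $\Lambda$ is bounded for $t\le-1$, and $\int_{-1}^0\sup_\theta\Lambda\,dt<\infty$.*
- **(iii)** *For $x_0$ in a dense open subset of $\mathbb R^d$, $\int_{-\infty}^0b_-\,dt<\infty$ along the characteristic through $x_0$.*

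### 6.2. Proofs of the main results

**Proof of Proposition 2.1:** We have $\langle\theta,x\rangle-\mathbb E\|x-X\|\le\langle\theta,\mathbb EX\rangle$, with equality in the limit along $x=r\theta$, $r\to\infty$. Thus $\varphi_P^*(\theta)=\langle\theta,\mathbb EX\rangle+\mathbb E\|X\|$, whereas $\varphi_P^*(0)=\mathbb E\|X\|-\mathbb E\|X-m\|$. The closed convex function $\varphi_P^*$ is continuous on the segment $[0,\theta]$. Integrating $\nabla\varphi_P^*=q_P$ along it gives (2.2). □

**Proof of Theorem 3.1:** Put $\psi_0=\varphi_{Q_0}$ and $\kappa=1-\gamma$. It suffices to find $h\in\mathcal S^\kappa$, tending to $0$ with $\sigma$, such that
$$\|\nabla\psi_0+\nabla h\|^2=\|\nabla\psi_0\|^2+\sigma. \tag{6.8}$$
Indeed, $Lh$ is then small in $\mathcal S^{-d-\gamma}$ by Lemma 6.1. Adding it to the density of $Q_0$ gives a member of $\mathcal M_\gamma$ with potential $\psi_0+h-h(0)$.

*Step 1: solution on a ball.* We use the classical construction by an unstable manifold, see [3, Chapter 3]. The Hamiltonian system
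$$\dot x=\xi,\qquad \dot\xi=\tfrac12\nabla\big(\|\nabla\psi_0\|^2+\sigma\big)$$
has an equilibrium at $(m,0)$. For $\sigma=0$ this equilibrium is hyperbolic, and its unstable manifold is the graph of $\nabla\psi_0$.

The unstable manifold of a hyperbolic equilibrium of a smooth vector field is smooth, and its compact parts depend continuously in $C^k$ on the field in $C^k$ [12, Chapter 2]. For fixed large $R$ and small $\sigma$, a part of it is therefore a graph over $\{\|x\|\le R+1\}$. The flow preserves the symplectic form and the energy, and contracts this manifold in backward time, so both vanish on it. Hence it is the graph of a gradient $\nabla(\psi_0+h)$ satisfying (6.8). With $h(m)=0$, we have $h\to0$ in every $C^k$ as $\sigma\to0$.

*Step 2: continuation to infinity.* For $r=e^t\ge R$, write $h(r\theta)=r^\kappa w(t,\theta)$, so that
$$\nabla h=r^{-\gamma}\big((\partial_tw+\kappa w)\theta+\nabla w\big).$$
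Then (6.8) takes the form (6.2) for $w$, with $H$ the larger root of
$$\big\|\nabla\psi_0(r\theta)+r^{-\gamma}(H\theta+\|z\|\Pi_\theta\xi)\big\|^2=\|\nabla\psi_0(r\theta)\|^2+\sigma(r\theta).$$
By Lemma 6.2(i), $\nabla\psi_0(r\theta)-\theta$ and all its derivatives in $(t,\theta)$ are $O(e^{-\gamma t/2})$. So, for $R$ large and $\sigma$ small, $H$ is smooth on $\{\|z\|=1,\ \|\xi\|\le1\}$. Implicit differentiation gives two estimates there:

- $\nabla_\xi H$ and all its derivatives in $(t,z,\xi)$ are $O(e^{-\gamma t/2})$.
- The derivatives of $H(t,z,0)$ in $(t,z)$ of order at most $k$ are bounded by $\varepsilon_ke^{-(\gamma'-\gamma)t}$, where $\varepsilon_k<\infty$ and $\varepsilon_k\to0$ as $\sigma\to0$.

Let $T_k=D^kw$ along a characteristic. As long as $\|T_1\|,\|T_2\|\le1$, differentiating the equation gives
$$\frac d{dt}\|T_k\|+\kappa\|T_k\|\le\varepsilon_ke^{-(\gamma'-\gamma)t}+C_ke^{-\gamma t/2}\sum_{j\le\max(k,1)}\|T_j\|.$$
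For $k\le2$, the constant $C_k$ is uniform in small $\sigma$. For $k\ge3$, by Lemma 6.3, it depends only on finitely many seminorms of $\sigma$ and on bounds for $T_j$, $j<k$.

Either $\kappa>0$ or $\gamma'>\gamma$, so $\int_{\log R}^te^{-\kappa(t-s)}e^{-(\gamma'-\gamma)s}ds$ is bounded. By Gronwall's lemma, $T_0,T_1,T_2$ stay uniformly small when $\sigma$ is small. The method of characteristics therefore continues $w$ smoothly for all $t$. By induction, every $T_k$ is bounded and tends uniformly to $0$ with $\sigma$. The equation gives the same conclusion for derivatives involving $t$. Thus $h\in\mathcal S^\kappa$, and $h\to0$ in that space. □

**Proof of Theorem 2.1(i):** For small $\varepsilon$, the function $f(\alpha)=\alpha+\varepsilon\eta(\alpha)$ is an increasing bijection of $[0,1)$. The function $\sigma=f(g_P)^2-g_P^2$ is supported in a fixed compact set not containing $m$, and tends to $0$ with all its derivatives. Apply Theorem 3.1. □

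**Proof of Theorem 2.1(ii):** The idea is to add a small bump to the density. Unless the gradient curves of $P$ and $Q$ are parallel at the bump, it leaves a trace in $v$ which violates the terminal condition. As in travel-time tomography [14], this trace is a line integral.

Fix a nonzero real radial $\rho_0\in C_c^\infty$, and put
$$\rho=\Delta^{2d}(\rho_0*\rho_0),\qquad B=\|\cdot\|*\rho .$$
Then $\int\rho=0$, the function $B$ is radial, and $B\in\mathcal S^{1-4d}$. For some $c>0$, its Fourier transform is
$$\widehat B(\zeta)=-c\,\|\zeta\|^{3d-1}\,\widehat\rho_0(\zeta)^2\le0. \tag{6.9}$$

*Step 1: the exceptional sets.* For $x_0\in\mathbb Q^d$ and $n\ge1$, let $E(x_0,n)$ be the set of $P\in\mathcal M_\nu$ for which some $Q\sim P$, with a smooth density and a finite mean $\mu$, satisfies the following conditions.

- **(a)** $\|\nabla\varphi_P(x_0)\wedge\nabla\psi(x_0)\|\ge1/n$ and $\|\mu-m\|\le n$.
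- **(b)** On the ball of radius $1$ about $x_0$, $\|D^2\psi\|\le n$, $\|D^3\psi\|\le n$ and $D^2\psi\ge I/n$.
- **(c)** Along the characteristic through $x_0$,
$$\|T_1\|,\|T_2\|\le n,\qquad \Lambda\ge1/n,\qquad \langle\nabla g,\theta\rangle\ge\omega/n,$$
$$\sup_{t\le-1}\Lambda\le n,\qquad\int_{-1}^0\Lambda\,dt\le n,\qquad\int_{-\infty}^0b_-\,dt\le n.$$

Let $(e_i)$ be the canonical basis. For rational $\alpha\in(0,1)$, let $F(\alpha)$ be the set of $P\in\mathcal M_\nu$ for which $\partial_1\partial_2\varphi_P$ vanishes at $q_P(\alpha e_1)$. Let $\mathcal E$ be the union of all the sets $E(x_0,n)$ and $F(\alpha)$.

Suppose that $P\notin\mathcal E$ and that $Q$ is as in the theorem. If $\nabla\varphi_P\wedge\nabla\psi$ were nonzero somewhere, Lemma 6.5 would put $P$ in some $E(x_0,n)$. So the two gradients are parallel. Both have a positive scalar product with $x-m$, whence $\nabla\psi=\lambda(g)\nabla\varphi_P$ with $\lambda(\alpha)=f(\alpha)/\alpha$. Symmetry of $D^2\psi$ gives
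$$\lambda'(g)\,\nabla g\wedge\nabla\varphi_P=0.$$
At $q_P(\alpha e_1)$ we have $\nabla\varphi_P=\alpha e_1$ and $\nabla g=D^2\varphi_P\,e_1$. For rational $\alpha$ these vectors are not parallel, since $P\notin F(\alpha)$. Thus $\lambda$ is constant, and letting $\alpha\to1$ gives $\lambda=1$. Hence $Q=P$ by [7].

Each $F(\alpha)$ is closed. Given $P\in F(\alpha)$, put $x_1=q_P(\alpha e_1)$ and add $\varepsilon\,\partial_1\partial_2\rho(\cdot-x_1)$ to its density. Since $\partial_1\partial_2B$ is even, the gradient of the potential at $x_1$ is unchanged. Its mixed second derivative changes by $\varepsilon\,\partial_1^2\partial_2^2B(0)$, which is nonzero by (6.9). So $F(\alpha)$ is nowhere dense. It remains to prove the same for $E=E(x_0,n)$.

*Step 2: the perturbation.* Suppose that $E$ is dense in a nonempty open set $\mathcal O$. Take $P_0\in E\cap\mathcal O$, with density $p_0$. A basic neighbourhood involves finitely many seminorms. Hence there is an even $N\ge4$ such that
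$$p_0+\delta^{N-d-1}\rho\big((\cdot-x_0)/\delta\big)\in\mathcal O$$
for all small $\delta>0$. Along a sequence $\delta\to0$, we can then choose $P_\delta\in E$ with density
$$\tilde p_\delta+\delta^{N-d-1}\rho\big((\cdot-x_0)/\delta\big),\qquad \tilde p_\delta\to p_0\ \text{ in }\mathcal M_\nu .$$
Up to a constant, its potential is that of $\tilde p_\delta$ plus $\delta^NB((x-x_0)/\delta)$.

Choose $Q_\delta$ satisfying (a)–(c). From now on, $g,\psi,m,H$ and the characteristic through $x_0$ refer to $(P_\delta,Q_\delta)$, and constants do not depend on $\delta$. Let $t_0$ be the time at which the characteristic passes through $x_0$. By (a) and (b), $1/n\le e^{t_0}\le1-1/n$.

Fix a closed ball $K$ about $x_0$, of radius at most $1/(2n^2)$, which avoids the median of $P_0$. Put
$$\chi(x)=\big(1+\|x-x_0\|/\delta\big)^{-2}\,\mathbf 1_K(x).$$
Outside $K$, the gradient of the added term tends to $0$ in every seminorm of $\mathcal S^{-2}$. So (6.1) holds there uniformly in $\delta$. On $K$, the chain rule gives
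$$\|D^jg\|\le C(1+\delta^{N-1-j}\chi),\qquad 1\le j\le N+1,$$
$$D^{N+1}g(x)=\delta^{-2}\big\langle\operatorname{sgn}\nabla\varphi_{P_\delta}(x),\,(D^{N+1}\nabla B)((x-x_0)/\delta)\big\rangle+O(1+\delta^{-1}\chi). \tag{6.10}$$
In these expansions, and in those obtained by differentiating (6.5) at most $N+1$ times, each term has at most one unbounded factor, because $N\ge4$. Together with (6.7), this yields, along the characteristic,
$$\|D^jH\|\le C(\Lambda+\delta^{N-1-j}\chi)\quad(j\le N+1),\qquad \|Db\|\le C\Lambda. \tag{6.11}$$
On $K$, the top-order term of the implicit derivative is, for any fixed vector $a$,
$$D^{N+1}H(DJ\,a,\dots,DJ\,a)=-\frac{D^{N+1}g(x)(x_a,\dots,x_a)}{\beta\,\langle\nabla g(x),\theta\rangle}+O(1+\delta^{-1}\chi). \tag{6.12}$$
Here $x_a=\beta A^{-1}\Pi_\theta a$ is the derivative of $q_{Q_\delta}(\beta\operatorname{sgn}z)$ in the direction $a$.

Finally, $\log\|\nabla\psi\|$ is uniformly Lipschitz on $K$, by (a) and (b). Along the characteristic, therefore,
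$$\chi\le C\big(1+|t-t_0|/\delta\big)^{-2}. \tag{6.13}$$

*Step 3: estimates from both ends.* For fixed $\delta$, each $T_k$ is bounded as $t\to-\infty$. By (6.4) and (c),
$$\|T_k(t)\|\le e^{kn}\int_{-\infty}^te^{-2(t-s)}\|R_k(s)\|\,ds,\qquad k\ge3. \tag{6.14}$$
By (6.13), $\int\delta^{-1}\chi\,dt\le C$. Induction using (6.11) and (6.14) now bounds $T_3,\dots,T_N$ uniformly in $t$ and $\delta$. Consequently
$$\|\delta R_{N+1}\|\le C(\delta\Lambda+\delta^{-1}\chi),\qquad \|\delta R'_{N+1}\|\le C(\delta\Lambda+\chi),$$
and $U=\delta\,T_{N+1}$ is uniformly bounded.

Put $t_\pm=t_0\pm\sqrt\delta$. The integral of $\delta^{-1}\chi$ outside $[t_-,t_+]$ is $O(\sqrt\delta)$. Hence (6.14) gives $U(t_-)=O(\sqrt\delta)$.

At the other end, Lemma 6.5(i) and (a) give $\limsup_{t\uparrow0}\|U(t)\|=O(\delta)$. Since $\int_{t_0}^0\|Db\|\,dt\le C$, Gronwall's lemma applied backwards to (6.3) gives $U(t_+)=O(\sqrt\delta)$.

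On $[t_-,t_+]$, the characteristic stays in $K$ and $Db$ is bounded. Integrating (6.3) over this interval, we obtain
$$\int_{t_-}^{t_+}\delta R_{N+1}\,dt\longrightarrow0. \tag{6.15}$$

*Step 4: the contradiction.* Pass to a subsequence along which $\nabla\psi(x_0)\to\beta_*\theta_*$, with $\|\theta_*\|=1$, and $D^2\psi(x_0)\to A_*$. Put $e=\operatorname{sgn}\nabla\varphi_{P_0}(x_0)$. By (a), $e$ and $\theta_*$ are not parallel. Since $A_*$ is positive definite, the hyperplane $A_*^{-1}\theta_*^\perp$ does not contain $\theta_*$. We can therefore choose $a\perp\theta_*$ such that $\tau=\beta_*A_*^{-1}a$ satisfies $\tau-e\in\mathbb R\theta_*$.

The characteristic has velocity $dx/dt=\beta\theta/\langle A\theta,\theta\rangle$. So $(x(t_0+\delta s)-x_0)/\delta$ converges to a fixed positive multiple of $s\theta_*$. Evaluate (6.15) at $(a,\dots,a)$ and substitute $t=t_0+\delta s$. By (6.10), (6.12), (6.13) and dominated convergence,
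$$\int_{\mathbb R}\big(\partial_\tau^{N+1}\partial_eB\big)(s\theta_*)\,ds=0.$$
By the Fourier slice formula, this integral is a nonzero multiple of
$$\int_{\theta_*^\perp}\langle\tau,\zeta\rangle^{N+1}\langle e,\zeta\rangle\,\widehat B(\zeta)\,d\zeta=\int_{\theta_*^\perp}\langle e,\zeta\rangle^{N+2}\,\widehat B(\zeta)\,d\zeta .$$
The last integral is strictly negative, by (6.9) and because $N$ is even. This contradiction shows that $E$ is nowhere dense. □

**Proof of Theorem 2.2:** Let $x_1,\dots,x_k$ be the atoms of $P$ or $Q$, with weights $w_i$ under $P$ and $w_i'$ under $Q$. Take for $x_1$ a vertex of the convex hull of the support of $P$. Then $y=\sum_{j>1}w_j\operatorname{sgn}(x_1-x_j)$ is nonzero. Define $y'$ in the same way for $Q$. As $\varepsilon\downarrow0$, for unit $\theta$,
$$g_P^2(x_1+\varepsilon\theta)\to\ell(\theta)=w_1^2+\|y\|^2+2w_1\langle y,\theta\rangle,$$
and $g_Q^2(x_1+\varepsilon\theta)$ tends to the corresponding affine function $\ell'(\theta)$.

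On the connected set $\Omega=\mathbb R^d\setminus\{x_1,\dots,x_k\}$, both $g_P^2$ and $g_Q^2$ are real analytic. In particular, $g_P^2(\Omega)$ contains the interior $I$ of the range of $\ell$. The function $F(s)=f(\sqrt s)^2$ is strictly increasing on $I$, and $\ell'(\theta)$ lies between its one-sided limits at $\ell(\theta)\in I$. So $\ell(\theta)<\ell(\tilde\theta)$ in $I$ implies $\ell'(\theta)<\ell'(\tilde\theta)$. This forces $\ell'=c\ell+c'$ with $c>0$, and then $F(s)=cs+c'$ on $I$.

By analyticity, $g_Q^2=cg_P^2+c'$ on $\Omega$. Letting $\|x\|\to\infty$ gives $c+c'=1$. Thus $1-g_Q^2=c(1-g_P^2)$, that is,
$$\sum_{i<j}(w_i'w_j'-c\,w_iw_j)\left(1-\frac{\langle x-x_i,x-x_j\rangle}{\|x-x_i\|\,\|x-x_j\|}\right)=0\quad\text{on }\Omega .$$
The polynomials $\|x-x_i\|^2$ are irreducible over $\mathbb R$ and pairwise non-proportional. The square roots of their distinct square-free products are therefore linearly independent over the rational functions. Hence $w_i'w_j'=c\,w_iw_j$ for all $i\ne j$. As $P$ has at least three atoms, $w_i'=\sqrt c\,w_i$ for all $i$, and $P=Q$. □

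**Proof of Theorem 3.2:** Let $P_0$ have density $t_\nu$, and let $Q_0$ be a spherical $t_\gamma$. The median of $P$ tends to $0$ as $P\to P_0$. Translations act continuously on $\mathcal S^{-d-\nu'}$ and preserve $\mathcal M_\gamma$, so we may assume that this median is $0$.

Both $g_{P_0}^2$ and $g_{Q_0}^2$ are smooth functions of $\|x\|^2\in[0,\infty)$ with positive derivative. Thus $g_{Q_0}^2=F(g_{P_0}^2)$ for an increasing diffeomorphism $F$ of $[0,1)$. Put
$$\sigma=F(g_P^2)-F(g_{P_0}^2).$$
Then $\sigma(0)=0$ and $\nabla\sigma(0)=0$, and $\sigma\to0$ smoothly on compact sets as $P\to P_0$.

For large $r=\|x\|$, write $1-g_{P_0}^2=G_0(\log r)$ and $1-g_{Q_0}^2=G_1(\log r)$. Lemma 6.2 gives
$$-G_0'\ge cV(r),\qquad |G_0^{(k)}|\le C_kV(r),\qquad |G_1^{(k)}|\le C_kr^{-\gamma}.$$
Also $V(2r)\asymp V(r)$. By the continuity in Lemma 6.2(i) and the inverse function theorem,
$$\vartheta(x)=G_0^{-1}\big(1-g_P^2(x)\big)-\log r$$
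satisfies the bounds defining $\mathcal S^0$ outside a fixed ball, with constants tending to $0$ as $P\to P_0$. There, $\sigma=G_1(\log r)-G_1(\log r+\vartheta)$. Hence $\sigma\to0$ in $\mathcal S^{-\gamma}$, and Theorem 3.1 gives $Q\in\mathcal M_\gamma$ with $g_Q^2=F(g_P^2)$.

A Gaussian density depends continuously on its covariance matrix in $\mathcal S^{-d-3}$. The last statement follows after translation and rescaling. □

### 6.3. Proofs of the preliminary results

**Proof of Lemma 6.1:** Away from $0$, the Fourier transform of $\|\cdot\|$ is a negative multiple of $\|\zeta\|^{-d-1}$. Let the symbol of $L$ be its reciprocal.

For $h\in C_c^\infty$, homogeneity of the kernel of $L$ gives $Lh\in\mathcal S^{-2d-1}$, with bounds depending on the support and finitely many derivatives of $h$. The moments of $Lh$ of orders $0$ and $1$ vanish, so $\|\cdot\|*Lh$ tends to $0$ at infinity. It differs from $h$ by a function whose Fourier transform is supported at $0$, hence it equals $h$.

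For $h\in\mathcal S^\kappa$, a dyadic partition of unity gives $h=\sum_{j\ge0}2^{j\kappa}h_j(2^{-j}\cdot)$. The $h_j$ are supported in a fixed ball and bounded in each $C^k$. Applying $L$ term by term,
$$\|D^kLh(x)\|\le C\sum_j2^{j(\kappa-d-1-k)}(1+2^{-j}\|x\|)^{-2d-1-k}\le C'(1+\|x\|)^{\kappa-d-1-k}.$$
The $j$-th term of $Lh$ has $L^1$ norm $O(2^{j(\kappa-1)})$, so both identities pass to the sum. □

**Proof of Lemma 6.2:** (i) Put $e(x,y)=\operatorname{sgn}(x-y)-\operatorname{sgn}x$. Then
$$\nabla\varphi_P-\operatorname{sgn}=\mathbb E\,e(\cdot,X),\qquad 1-g_P^2=\mathbb E\|e(\cdot,X)\|^2-\|\mathbb E\,e(\cdot,X)\|^2 .$$
Fix $r$. By a smooth cut-off at scale $r$, write $p=p_1+p_2$, with $p_1$ supported in $\{\|y\|\le r/2\}$ and $p_2$ in $\{\|y\|\ge r/4\}$.

On the support of $p_1$ we have $\|D_x^ke\|\le C\|y\|r^{-1-k}$, and $\int\|y\|^2|p_1|\le Cr^2V(r)$. With the Cauchy–Schwarz inequality, this bounds the contributions of $p_1$ as required.

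Since $\|e\|^2=2-2\langle\operatorname{sgn}(x-y),\operatorname{sgn}x\rangle$, the contributions of $p_2$ involve only $\int p_2$, $\operatorname{sgn}x$ and $\operatorname{sgn}*\,p_2$. They are controlled by
$$\|D^k(\operatorname{sgn}*\,p_2)\|_\infty\le\|D^kp_2\|_{L^1}\le Cr^{-\nu'-k}\le Cr^{-k}V(r).$$
The expectations of $e$ and $\|e\|^2$ are linear in $p$, so these bounds also prove continuity.

(ii) At infinity, (6.1) follows from (i). On bounded sets it holds because $g_P$ is the norm of a diffeomorphism vanishing at $m$. Both arguments are uniform along convergent sequences.

For a unit vector $u$ and $r\ge2$, the bound $p\ge ct_\nu$ and the evenness of $t_\nu$ give
$$\langle D^2\varphi_P(x)u,u\rangle=\mathbb E\,\frac{\|\Pi_u(x-X)\|^2}{\|x-X\|^3}\ge\frac{c}{8r^3}\int_{\|y\|\le r}\|\Pi_uy\|^2\,t_\nu(y)\,dy\ge c'\omega(x).$$
Since $\nabla g_P=D^2\varphi_P\,u$ for $u=\operatorname{sgn}\nabla\varphi_P$, we get $\langle\nabla g_P,u\rangle\ge c'\omega$. Finally, $\|\nabla g_P\|\le C\omega$ and $u-\operatorname{sgn}x\to0$ at infinity, which proves the last claim. □

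**Proof of Lemma 6.3:** Apply Faà di Bruno's formula to $H(t,J)$. The term $DH\cdot D^kJ$ equals $-b\cdot\nabla D^kv$. The $k$ terms $D^2H(D^{k-1}J,DJ)$ add up to $-Db\star T_k$. The remaining terms form $R_k$. For (6.4), note that $\langle Db\star T,T\rangle\ge-kb_-\|T\|^2$. □

**Proof of Lemma 6.4:** Since $f(\alpha)=g_Q(q_P(\alpha e_1))$, and similarly for $f^{-1}$, the function $f$ is a diffeomorphism of $(0,1)$. The identity $q_Q=\nabla\psi^*$ reads
$$q_Q(\beta\theta)=m+\beta\big((\partial_tv+2v)\theta+\|z\|\nabla v\big).$$
At this point $g=f^{-1}(\beta)$ and $f'(g)\nabla g=A\theta$, so $\langle\nabla g,\theta\rangle>0$. The implicit function theorem gives (6.5), together with $-\nabla_\xi H=\|z\|\Pi_\theta\nabla g/\langle\nabla g,\theta\rangle$. This is (6.6).

Along $x'=\nabla\psi(x)=\beta\theta$ we have $(\log\beta)'=\langle A\theta,\theta\rangle$ and $\theta'=\Pi_\theta A\theta$, so $d\theta/dt=b$. Every nonconstant gradient curve runs from $m$ to infinity, so $t$ covers $(-\infty,0)$.

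For (6.7), freeze $r=\|x-m\|$, $\Lambda$ and $\omega(x)$ at the point considered. By (6.1), the function $G(y)=g(m+ry)/(r\omega(x))$ has bounded derivatives of orders $1,\dots,j$ at $y=(x-m)/r$, and $\langle\nabla G,\theta\rangle\ge1/n$ there. Equation (6.5) says that
$$G\big((H/\Lambda)\theta+\|z\|\Pi_\theta(\xi/\Lambda)\big)$$
is constant. Hence $H/\Lambda$ has bounded derivatives in $(z,\xi/\Lambda)$. As $\Lambda\ge1/n$, (6.7) follows. □

**Proof of Lemma 6.5:** (i) and (ii). By Taylor's formula, $v$ is smooth in $(\beta,\theta)\in[0,1)\times S^{d-1}$. Moreover, $q_Q$ is a diffeomorphism. The vector $\nabla g$ is a positive multiple of $A\theta$, and its norm is at least the smallest eigenvalue of $D^2\varphi_P$. These facts give all the bounds when $\beta$ stays away from $1$.

Let $Y$ have distribution $Q$. Then
$$(x-m)\wedge\nabla\psi(x)=\mathbb E\big[(Y-m)\wedge\operatorname{sgn}(x-Y)\big].$$
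By dominated convergence, the right-hand side is $(\mu-m)\wedge\operatorname{sgn}x+o(1)$ as $\|x\|\to\infty$, and $\nabla\psi(x)=\operatorname{sgn}x+o(1)$. At $x=q_Q(\beta\theta)$, the left-hand side equals $\beta^2\,\nabla v\wedge\theta$. Hence
$$\nabla v(t,\theta)\to\Pi_\theta(\mu-m)\quad\text{uniformly as } t\uparrow0. \tag{6.16}$$
The lower bounds in (ii) follow from Lemma 6.2(ii) and the fact that $\|x\|\to\infty$.

Fix $n>\sup\|\nabla v\|$. By Lemma 6.2(ii), there is $t_1<0$ such that, for $t\ge t_1$, equation (6.5) has a unique large positive root $H$ on all of $\{\|z\|=1,\ \|\xi\|\le n\}$. There $H\asymp\Lambda$, so (6.7) gives $\|D^jH\|\le C_jH$. In particular, the values of $H(t,\cdot,\cdot)$ are comparable with each other, uniformly in $t$.

As in the proof of Proposition 2.1, $\psi^*$ is bounded on $B^d$. Thus, for fixed $\theta$,
$$\int_{t_1}^0H(t,\theta,\nabla v)\,dt=\int_{t_1}^0(\partial_tv+2v)\,dt<\infty .$$
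So every $C^j$ norm of $H(t,\cdot,\cdot)$ is integrable on $[t_1,0)$. This completes (ii).

The system $\dot z=-\nabla_\xi H$, $\dot\xi=\nabla_zH-2\xi$ carries the graph of $\nabla v(t_1,\cdot)$ over $S^{d-1}$ onto the graph of $\nabla v(t,\cdot)$. Let $(Z_t,\Xi_t)$ be the resulting parametrisation by $S^{d-1}$. By the integrability just proved, it converges in every $C^j$ to an embedding $(Z_0,\Xi_0)$ as $t\uparrow0$. By (6.16), $\Xi_0=\Pi_{Z_0}(\mu-m)$. Hence $Z_0$ embeds the sphere into itself, and is a diffeomorphism. Therefore $\nabla v(t,\cdot)=\Xi_t\circ Z_t^{-1}$ converges in every $C^j$, which proves (i).

(iii) By (6.7), (i) and (ii), $\|Db\|\le C\Lambda$, which is integrable on $[-1,0)$. To treat $t\to-\infty$, take $m=0$. Let $\lambda$ be the smallest eigenvalue of $A_0=D^2\psi(0)$, and $\Pi$ the projection onto its eigenspace.

The solution of $x'=-\nabla\psi(x)=-A_0x+O(\|x\|^2)$ starting at $x_0$ is $O(e^{-\lambda s})$ at time $s$, and so is its derivative in $x_0$. By variation of constants, $e^{\lambda s}x(s)$ converges exponentially fast to a vector $\ell(x_0)$ in that eigenspace, where $\ell$ is $C^1$ and $D\ell(0)=\Pi$. The closed set $\{\ell=0\}$ is thus nowhere dense near $0$. It is invariant under the flow, so it is nowhere dense in $\mathbb R^d$.

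If $\ell(x_0)\ne0$, then $t=-\lambda s+O(1)$ and $\theta(t)=\operatorname{sgn}\ell(x_0)+O(e^{ct})$ for some $c\in(0,1]$. In (6.6), $A=A_0+O(e^t)$ in $C^1$ as a function of $z$. Also, the gradient of $\langle A_0\theta,\theta\rangle$ vanishes at an eigenvector. Hence
$$Db=A_0/\lambda-I+O(e^{ct})$$
along the characteristic. The matrix $A_0/\lambda-I$ is positive semidefinite, so $b_-=O(e^{ct})$ is integrable. □
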